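# Potential Selection by Noise Annealing in Semi-Dual Neural Optimal Transport: Maximum Margins, Returning Spurious Solutions, and the Cauchy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual neural optimal transport avoids spurious maps by adding noise to the source and annealing it to zero. The recovery theorem of Chu, Choi and Kwon (2026) extracts a subsequential limit of the potentials and assumes that this limit is differentiable on the data. We ask whether annealing finds such a potential whenever one exists. For data on an $m$-dimensional manifold and Student noise with tail index $\alpha\in(0,\infty]$, where $\alpha=\infty$ is Gaussian, the answer is yes exactly when $m\le2$ or $\alpha\le1$. The same condition decides whether the subsequence can be dropped. On curves and surfaces, Gaussian annealing selects the unique potential with balanced margins. For $m\ge3$ and every noise law with a finite mean, we construct data on which the potentials oscillate and accumulate at a potential with avoidable spurious solutions. Cauchy and heavier-tailed Student noise remove all avoidable ambiguity, for arbitrary compactly supported measures in every dimension.

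## 1. Introduction

Semi-dual Neural OT (SNOT) learns a potential $V$ and a map $T$ from the objective

$$\sup_{V\in C(\mathcal Y)}\ \inf_{T}\ \int\big[c(x,T(x))-V(T(x))\big]\,d\mu(x)+\int V\,d\nu \tag{1}$$

(Rout et al., 2022; Fan et al., 2023). We take $c(x,y)=\frac12|x-y|^2$. When $\mu$ is singular, a maximizer $V$ can have inner minimizers $T$ with $T_\#\mu\ne\nu$. These are the *spurious solutions*. Choi et al. (2025) remove them by training on $\mu_\varepsilon=\operatorname{Law}(X+\varepsilon Z)$ and decreasing $\varepsilon$.

Chu et al. (2026, Theorem 4.1) prove that the resulting potentials converge along a subsequence to some $V_0$. If $V_0^c$ is differentiable $\mu$-a.e., then $V_0$ recovers the optimal map. Call an optimal potential with this property *clean*. Their theorem assumes a property of the output of annealing, which suggests a question about its input:

> If the unsmoothed problem has a clean potential, does annealing converge to one?

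**Why a selection takes place.** Optimal potentials are often not unique. Two clouds of $N$ points with a unique optimal matching have an $(N-1)$-dimensional polytope of them, up to constants. Its interior points are clean, and its boundary points have spurious solutions. Noise makes a small amount of mass cross between clusters, and the marginal constraint forces the crossings in the two directions to cancel. For Gaussian noise, this **places each decision boundary at equal distance from the data on its two sides** (Theorem 3.2).

**Why the intrinsic dimension matters.** Balanced boundaries determine the potential if two different optimal potentials always differ by a jump between clusters. On curves and surfaces this follows from Sard's theorem. From dimension three on, they can instead drift apart continuously along a fractal arc. We use such an arc to show that **annealing can move toward a potential with spurious solutions although clean ones exist** (Theorem 4.1).

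**Why heavy tails help.** In that example, the fine structure of the data drives a flux that is smaller than $\varepsilon$ by an arbitrarily slowly vanishing factor. Long jumps of the noise oppose it with a flux of order $\mathbb P(|Z|>1/\varepsilon)$, which is $o(\varepsilon)$ whenever $\mathbb E|Z|<\infty$. **Cauchy tails are exactly heavy enough to prevent the failure** (Theorem 5.1).

Our results are the following.

- (Theorem 3.2, Corollary 3.3) Gaussian and Student annealing converge for arbitrary data on curves and surfaces, and for countable unions of connected manifolds of any dimension. The limit has the smallest possible recovery sets. For separable data with a finite target, the Gaussian limit maximizes the margin.
- (Theorem 4.1) For $m\ge3$, convergence and recovery can both fail for every noise with a finite mean. This includes the bounded and Gaussian noises used in earlier work.
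- (Theorems 5.1 and 5.2) For tail index $\alpha\le1$, recovery holds whenever it is possible, with no geometric assumption. This gives an exact threshold in $(m,\alpha)$.

Related works and the origins of the tools are discussed in Appendix E.

## 2. Preliminaries

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with compact supports $\mathcal X,\mathcal Y$. Fix an optimal plan and let $\Gamma$ be its support. The projections of $\Gamma$ are $\mathcal X$ and $\mathcal Y$. For a convex function $u$ with Legendre transform $u^*$, put

$$D_u(x,y)=u(x)+u^*(y)-\langle x,y\rangle\ \ge0 .$$

This vanishes exactly when $y\in\partial u(x)$.

**Optimal potentials.** We represent $V\in C(\mathcal Y)$ by the convex function

$$u(x)=\tfrac12|x|^2-V^c(x)=\max_{y\in\mathcal Y}\big\{\langle x,y\rangle-\tfrac12|y|^2+V(y)\big\},\qquad x\in\mathbb R^d. \tag{2}$$

Let $\mathcal O$ be the set of $u$ that come from maximizers of (1). By Kantorovich duality, $V$ is a maximizer if and only if $y$ attains the maximum in (2) for every $(x,y)\in\Gamma$. In that case $u^*=\frac12|y|^2-V$ on $\mathcal Y$. The *recovery set*, which is the set of maximizers in (2), then satisfies

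$$F_u(x)=\partial u(x)\cap\mathcal Y,\qquad \partial u(x)=\operatorname{conv}F_u(x).$$

The recovered maps are those with $T(x)\in F_u(x)$ for $\mu$-a.e. $x$ (Chu et al., 2026, Theorem 3.1).

**Definition 2.1.** A potential $u\in\mathcal O$ is *clean* if it is differentiable $\mu$-a.e. It is *minimal* if, for each $v\in\mathcal O$, we have $F_u(x)\subset F_v(x)$ for $\mu$-a.e. $x$. The pair $(\mu,\nu)$ is *recoverable* if it has a clean potential.

For a recoverable pair, minimal and clean mean the same thing. Such a pair has a unique optimal plan, given by a map $T_{\rm opt}$.

**Annealed potentials.** The noise $Z$ has a density and is independent of $X\sim\mu$. An *annealed potential* is a convex $u_\varepsilon:\mathbb R^d\to\mathbb R$ such that

$$u_\varepsilon(0)=0,\qquad(\nabla u_\varepsilon)_\#\mu_\varepsilon=\nu,\qquad \partial u_\varepsilon(z)\cap\mathcal Y\ne\emptyset\ \text{ for all }z.$$

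For bounded noise these are the normalized solutions of (1) with source $\mu_\varepsilon$. If the noise density is positive everywhere, there is exactly one annealed potential, with no moment assumption (McCann, 1995). We write $T_\varepsilon$ for any selection of $\partial u_\varepsilon\cap\mathcal Y$.

The functions $u_\varepsilon$ are uniformly Lipschitz. A *limit potential* is a locally uniform limit along some sequence $\varepsilon\to0$.

**Lemma 2.2 (Meaning of a clean limit).** *Every limit potential belongs to $\mathcal O$. A potential in $\mathcal O$ is clean if and only if it has no spurious solution. If $u_\varepsilon$ converges to a clean potential, then for $\mu$-a.e. $x$,*

$$T_\varepsilon(z)\to T_{\rm opt}(x)\qquad\text{as }(\varepsilon,z)\to(0,x). \tag{3}$$

Noise has *tail index* $\alpha\in(0,\infty)$ if its density is proportional to $(1+|z|^2)^{-(d+\alpha)/2}$. Tail index $\infty$ means standard Gaussian noise. The case $\alpha=1$ is Cauchy noise, and $\mathbb E|Z|<\infty$ exactly when $\alpha>1$.

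**Example 2.3 (Two points).** Let $\mu=\nu=p\delta_{-1}+(1-p)\delta_1$ with $0<p<1$. Up to constants, the optimal potentials are $|x-a|$ with $|a|\le1$. They are clean exactly when $|a|<1$. At noise level $\varepsilon$ the parameter solves

$$p\,\mathbb P(\varepsilon Z>1+a)=(1-p)\,\mathbb P(\varepsilon Z<a-1).$$

If $|Z|\le1$, every $|a|\le1-\varepsilon$ is a solution, so any optimal potential can occur as a limit. Gaussian noise selects $a=0$. Tail index $\alpha$ selects the solution of $\frac{1+a}{1-a}=(\frac p{1-p})^{1/\alpha}$.

## 3. What Annealing Selects on Low-Dimensional Data

### 3.1 A Sard condition

We use the following property of the pair $(\mu,\nu)$.

**(S)** For all $u,v\in\mathcal O$, the set $(u-v)(\mathcal X)=(v^*-u^*)(\mathcal Y)$ has Lebesgue measure zero.

The two sets agree because $u(x)-v(x)=v^*(y)-u^*(y)$ on $\Gamma$. In particular, (S) holds if $\mathcal Y$ is countable.

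**Lemma 3.1 (Geometric criterion).** *Suppose $\mathcal X$ is a countable union of sets, each of which either lies in a $C^2$ submanifold of dimension at most two or is connected by Lipschitz paths. Then (S) holds for every $\nu$.*

### 3.2 Balanced margins

A *cut* consists of partitions $\mathcal X=\mathcal X_1\sqcup\mathcal X_2$ and $\mathcal Y=\mathcal Y_1\sqcup\mathcal Y_2$ into nonempty compact sets, with $\Gamma\subset(\mathcal X_1\times\mathcal Y_1)\cup(\mathcal X_2\times\mathcal Y_2)$. Each $u\in\mathcal O$ defines a classifier for the cut,

$$\sigma_u(z)=\max_{y\in\mathcal Y_1}\{\langle z,y\rangle-u^*(y)\}-\max_{y\in\mathcal Y_2}\{\langle z,y\rangle-u^*(y)\}.$$

It is Lipschitz, nonnegative on $\mathcal X_1$, and nonpositive on $\mathcal X_2$. Put

$$a_u(r)=\min_{\operatorname{dist}(z,\mathcal X_1)\le r}\sigma_u(z),\qquad b_u(r)=\max_{\operatorname{dist}(z,\mathcal X_2)\le r}\sigma_u(z).$$

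We call $u$ *balanced* if every cut has a radius $r\ge0$ with $a_u(r)=b_u(r)=0$. Thus both sides can be thickened by the same amount until each touches the decision boundary.

**Theorem 3.2 (Selection of the potential).** *Assume (S), and let the noise have tail index $\alpha\in(0,\infty]$. Then $u_\varepsilon$ converges as $\varepsilon\downarrow0$ to a minimal potential $u_0$.*

*For Gaussian noise, $u_0$ is the unique balanced potential up to constants. Moreover, $F_{u_0}(x)\subset F_v(x)$ for every $v\in\mathcal O$ and every $x\in\mathcal X$.*

Define the *margin* of $u$ as the distance from $\mathcal X$ to the set where $u$ is not differentiable.

**Corollary 3.3 (Maximum margin).** *Suppose $\mathcal Y$ is finite with at least two points, and some optimal potential has positive margin. Then the Gaussian limit has the largest margin in $\mathcal O$.*

By strict complementarity in linear programming, this covers two clouds of $N$ points with a unique optimal matching.

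**Practical takeaway.** Gaussian annealing has an implicit bias toward large margins. Under (S), its limit depends only on the support of the optimal plan, so a rare cluster is treated in the same way as a common one.

## 4. Finite-Mean Noise Can Bring Spurious Solutions Back

The dimension bound in Lemma 3.1 is sharp, and so are its consequences for annealing.

**Theorem 4.1 (Oscillation and spurious limits).** *Let $3\le m<d$ and $0<\lambda<1$. Let $Z$ have any density with $\mathbb E|Z|<\infty$. There are a compact smooth $m$-manifold $\mathcal M\subset\mathbb R^d$, a recoverable pair with $\mu\ll\mathcal H^m\llcorner\mathcal M$, and levels $\varepsilon_j\downarrow0$ with the following properties, for every choice of annealed potentials.*

1. *The even and odd subsequences of $(u_{\varepsilon_j})$ have no common limit potential.*
2. *Every limit potential along even $j$ has a recovered map $T$ with $|T-T_{\rm opt}|\ge1$ on a set of $\mu$-measure $1-\lambda$.*

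The source contains chains of small clusters that follow a fractal arc at finer and finer scales. Consecutive clusters have targets that differ by a unit normal vector. A chain with spacing $s$ therefore exchanges mass already at noise levels of order $s^2$. At such a level, this one chain determines the increment of the potential along the arc. Successive chains prefer increments of opposite signs, and one sign pushes the potential to a point of $\mathcal O$ that is not clean.

The bounded-noise failure in Example 2.3 came from a free choice among smoothed solutions. Theorem 4.1 also applies to Gaussian noise, where the smoothed potential is unique.

**Practical takeaway.** In the recovery theorem of Chu et al., the subsequence is necessary, and differentiability of the limit cannot be replaced by recoverability. The annealed *plans* still converge in our example. What fails is the robustness property (3): on most of the data, arbitrarily small input perturbations eventually change the output by a fixed amount.

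## 5. Heavy Tails Guarantee Recovery

### 5.1 Recovery without geometric assumptions

For $u,v\in\mathcal O$ and $0<\alpha\le1$, define

$$I(v,u)=\iint D_v\big(x,\nabla u(x+z)\big)\,\frac{dz}{|z|^{d+\alpha}}\,d\mu(x).$$

**Theorem 5.1 (Heavy-tailed annealing).** *Let $\mu,\nu$ be any compactly supported probability measures, and let the noise have tail index $\alpha\le1$.*

1. *Every limit potential is minimal.*
2. *If $\alpha<1$, or if $\alpha=1$ and the pair is recoverable, then $u_\varepsilon$ converges. Up to constants, its limit is the unique $u_0\in\mathcal O$ such that*
$$I(v,u_0)\le I(u_0,u_0)\qquad\text{for all }v\in\mathcal O. \tag{4}$$
3. *For all $v\in\mathcal O$ and $r\ge\varepsilon>0$,*
$$\int\frac1{|B_r|}\int_{B_r}D_v\big(x,T_\varepsilon(x+z)\big)\,dz\,d\mu(x)\le Cr^\alpha,$$
*where $C$ depends only on $d$, $\alpha$, $\operatorname{diam}\mathcal X$ and $\max_{\mathcal Y}|y|$.*

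Parts 1 and 2 remain true if the noise is conditioned on $|\varepsilon Z|\le L_\varepsilon$, for any $L_\varepsilon\to\infty$. Each smoothed problem then has compact support and finite cost.

### 5.2 The exact threshold

**Theorem 5.2 (When recovery is guaranteed).** *Fix $1\le m<d$ and a tail index $\alpha\in(0,\infty]$. Consider all recoverable pairs with $\mu\ll\mathcal H^m\llcorner\mathcal M$ for some compact smooth $m$-manifold $\mathcal M\subset\mathbb R^d$. The following are equivalent.*

- *(a) For every such pair, the annealed potentials converge.*
- *(b) For every such pair, no limit potential has a spurious solution.*
- *(c) $m\le2$ or $\alpha\le1$.*

*Proof.* If $m\le2$, apply Lemma 3.1 and Theorem 3.2. If $\alpha\le1$, apply Theorem 5.1. Otherwise $\mathbb E|Z|<\infty$, and Theorem 4.1 refutes both (a) and (b). ∎

**Practical takeaway.** Cauchy noise is the lightest member of the Student family that guarantees recovery in all dimensions. Part 3 of Theorem 5.1 also controls the map trained at level $\varepsilon$ under test perturbations of every larger size.

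## 6. Conclusion

The tails of the noise determine which potential annealing selects. Gaussian tails balance margins and suffice on curves and surfaces. In higher intrinsic dimension no noise with a finite mean guarantees recovery, while Cauchy noise does.

All statements concern exact solutions of the smoothed problems, and we report no experiments. The counterexample has infinitely many clusters, as Lemma 3.1 leads one to expect. One endpoint remains open. For Cauchy noise and pairs that neither are recoverable nor satisfy (S), we prove that all limit potentials are minimal, but not that they coincide.

## A. Proofs for Section 2

We use two standard facts about convex functions $u_n\to u$ converging locally uniformly. First, $\nabla u_n\to\nabla u$ Lebesgue-a.e. Second,

$$z_n\to z,\quad y_n\to y,\quad y_n\in\partial u_n(z_n)\quad\Longrightarrow\quad y\in\partial u(z). \tag{5}$$

*Proof of Lemma 2.2.* Let $u$ be a limit potential. By (5), $\partial u(z)$ meets $\mathcal Y$ for every $z$. Hence $u(z)=\max_{y\in\mathcal Y}\{\langle z,y\rangle-u^*(y)\}$.

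The plans $(\mathrm{Id},\nabla u_\varepsilon)_\#\mu_\varepsilon$ have a weak subsequential limit. It couples $\mu$ and $\nu$, and by (5) it is supported in the graph of $\partial u$. Its support projects onto $\mathcal Y$, so

$$u^*(y)=\max_{x\in\mathcal X}\{\langle x,y\rangle-u(x)\}\qquad(y\in\mathcal Y). \tag{6}$$

Thus $u^*$ is continuous on $\mathcal Y$, and complementary slackness gives $u\in\mathcal O$.

If $u$ is clean, every optimal plan is concentrated on the graph of $\nabla u$. So $\nabla u=T_{\rm opt}$ is the only recovered map, and (3) follows from (5).

If $u$ is not clean, some coordinate is nonconstant on $F_u(x)$ for a set of $x$ of positive measure. Take measurable selections that maximize and minimize this coordinate. They have different means, so at most one pushes $\mu$ to $\nu$. ∎

## B. Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $u,v\in\mathcal O$. At each $x\in\mathcal X$ they share a subgradient, namely any $y$ with $(x,y)\in\Gamma$.

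Along a Lipschitz path $\gamma$ in $\mathcal X$, both $u\circ\gamma$ and $v\circ\gamma$ have derivative $\langle y,\dot\gamma\rangle$ almost everywhere, where $y$ is a shared subgradient. So $u-v$ is constant on each piece connected by such paths.

The other pieces are covered by countably many images of $C^2$ maps $\chi$ from a closed disc in $\mathbb R^2$. Fix one. For large $C$, the functions $s\mapsto\langle\chi(s),y\rangle+C|s|^2$ are convex for all $y\in\mathcal Y$. By (2), so are

$$g_1=u\circ\chi+C|s|^2,\qquad g_2=v\circ\chi+C|s|^2.$$

Extend both by $+\infty$ outside the disc. Their Moreau envelopes $G_i(w)=\min_s\{g_i(s)+\frac12|w-s|^2\}$ are $C^{1,1}$ on $\mathbb R^2$.

If $(\chi(s),y)\in\Gamma$, then $p=D\chi(s)^\top y+2Cs$ is a subgradient of both $g_i$ at $s$. Consequently

$$\nabla G_i(s+p)=p,\qquad G_i(s+p)=g_i(s)+\tfrac12|p|^2 .$$

Thus $(u-v)(\chi(s))$ is a critical value of $G_1-G_2$. The critical values of a $C^{1,1}$ function from $\mathbb R^2$ to $\mathbb R$ form a null set (Bates, 1993). ∎

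### B.2 Two lemmas on cuts

**Lemma B.1 (Comparing two potentials).** *Assume (S). Let $u,v\in\mathcal O$ and suppose $f=v^*-u^*$ is nonconstant on $\mathcal Y$. Every rational $t\in(\min f,\max f)\setminus f(\mathcal Y)$ defines a cut, with $\mathcal Y_1=\{f<t\}$, for which*

$$\sigma_v\ge\sigma_u+\gamma\ \text{ on }\mathbb R^d\qquad\text{for some }\gamma>0. \tag{7}$$

*Such $t$ exist. If $x\in\mathcal X$ and $F_u(x)\not\subset F_v(x)$, then for one of these cuts $x\in\mathcal X_1$, and $\{\sigma_u<0\}$ contains a truncated open cone with vertex $x$.*

*Proof.* The set $f(\mathcal Y)$ is compact and null, so the admissible $t$ are dense in $(\min f,\max f)$. Taking $\mathcal X_1=\{x\in\mathcal X:u(x)-v(x)<t\}$ gives a cut. Inequality (7) holds with $\gamma=\min_{\mathcal Y_2}f-\max_{\mathcal Y_1}f$.

Suppose $F_u(x)\not\subset F_v(x)$. Then $\partial u(x)\not\subset\partial v(x)$. A compact convex set is the closed convex hull of its exposed points, so some exposed point $y'$ of $\partial u(x)$ lies outside $\partial v(x)$. It belongs to $F_u(x)$. For $(x,y)\in\Gamma$ we have

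$$f(y')-f(y)=D_v(x,y')>0.$$

Choose $t$ between $f(y)$ and $f(y')$. Then $x\in\mathcal X_1$ and $\sigma_u(x)=0$. In a direction $\omega$ exposing $y'$, the derivative of $\sigma_u$ at $x$ is

$$\max_{F_u(x)\cap\mathcal Y_1}\langle\omega,\cdot\rangle-\langle\omega,y'\rangle<0.$$

Since $\sigma_u$ is Lipschitz, it is negative on a truncated cone around $\omega$. ∎

Note that (7) gives $\sigma_u\le-\gamma$ on $\mathcal X_2$ and $\sigma_v\ge\gamma$ on $\mathcal X_1$.

**Lemma B.2 (Flux balance).** *Put $Y_\varepsilon=\nabla u_\varepsilon(X+\varepsilon Z)$. For every cut,*

$$\mathbb P(X\in\mathcal X_1,\,Y_\varepsilon\in\mathcal Y_2)=\mathbb P(X\in\mathcal X_2,\,Y_\varepsilon\in\mathcal Y_1). \tag{8}$$

*If $u_\varepsilon\to u$ along a sequence, then $T_\varepsilon$ eventually maps any given compact subset of $\{\sigma_u>0\}$ into $\mathcal Y_1$, and any given compact subset of $\{\sigma_u<0\}$ into $\mathcal Y_2$.*

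*Proof.* Identity (8) follows from $\mu(\mathcal X_1)=\nu(\mathcal Y_1)$. If $z_n\to z$ and $T_{\varepsilon_n}(z_n)\in\mathcal Y_2$, then $F_u(z)$ meets $\mathcal Y_2$ by (5), so $\sigma_u(z)\le0$. The other case is symmetric. ∎

### B.3 Proof of Theorem 3.2

**Step 1: Gaussian limits are balanced.** Fix a limit potential $u$ and a cut. The functions $a_u,b_u$ are continuous, $a_u$ is nonincreasing, and $b_u$ is nondecreasing. We have $a_u(0)\ge0\ge b_u(0)$, and $a_u\le b_u$ once the two neighborhoods meet. So $a_u(r)=b_u(r)$ for some $r$.

Suppose the common value is positive. Choose $x_0\in\mathcal X_2$ and $z_0$ with $|z_0-x_0|\le r$ and $\sigma_u(z_0)>0$. For small $\eta>0$ we have $a_u(r+3\eta)>0$, and $\sigma_u>0$ on $\overline B_\eta(z_0)$. Also $\mu(\mathcal X_2\cap B_\eta(x_0))>0$. Lemma B.2 then gives, along the sequence,

$$c\,e^{-(r+2\eta)^2/2\varepsilon^2}\le\mathbb P(X\in\mathcal X_2,\,Y_\varepsilon\in\mathcal Y_1)\le\mathbb P(\varepsilon|Z|>r+3\eta)$$

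with $c>0$ fixed. This is false for small $\varepsilon$. A negative common value is excluded in the same way.

**Step 2: A balanced potential is unique and minimal.** Suppose $u,v$ are balanced and $u-v$ is not constant. Take a cut satisfying (7), and let $r,r'$ be balancing radii for $u,v$. Then $a_v(r)\ge\gamma$ forces $r'>r$, while $b_v(r)\ge\gamma$ forces $r'<r$. This contradiction proves uniqueness, and hence convergence for Gaussian noise.

Now let $u$ be balanced and $v\in\mathcal O$, and suppose $F_u(x)\not\subset F_v(x)$ at some $x\in\mathcal X$. The cut in Lemma B.1 has $a_u(r)<0$ for every $r>0$, and $b_u(0)\le-\gamma$. It has no balancing radius, a contradiction.

**Step 3: Finite tail index.** For $i=1,2$, define the measure

$$\Phi_i(G)=\int_{\mathcal X_i}\int_G|z-x|^{-d-\alpha}\,dz\,d\mu(x).$$

The density of $\varepsilon Z$ is a constant multiple of $\varepsilon^\alpha k_\varepsilon$, where

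$$k_\varepsilon(z)=(\varepsilon^2+|z|^2)^{-(d+\alpha)/2}\ \uparrow\ |z|^{-d-\alpha}. \tag{9}$$

Let $u$ be a limit potential, and take a cut with $\sigma_u<0$ on $\mathcal X_2$. We claim that

$$\Phi_1(\sigma_u<0)\le\Phi_2(\sigma_u\ge0)<\infty. \tag{10}$$

Divide (8) by $\varepsilon^\alpha$ and apply Fatou's lemma on the left, using Lemma B.2. On the right, the integrand eventually vanishes for $z$ in a fixed neighborhood of $\mathcal X_2$. It is therefore dominated by an integrable function, and the reverse Fatou lemma gives (10).

Suppose $u\ne v$ are limit potentials, and take a cut satisfying (7). Apply (10) to $u$, and apply it to $v$ with the two sides exchanged. This gives

$$\Phi_1(\sigma_u<0)\le\Phi_2(\sigma_u\ge0)\le\Phi_2(\sigma_v>0)\le\Phi_1(\sigma_v\le0)\le\Phi_1(\sigma_u\le-\gamma).$$

The first term is finite, so $\Phi_1(-\gamma<\sigma_u<0)=0$. But this open set is nonempty, since $\sigma_u\ge0$ on $\mathcal X_1$ and $\sigma_u\le-\gamma$ on $\mathcal X_2$. Hence the limit $u$ is unique.

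Finally, let $v\in\mathcal O$ be arbitrary. For each of the countably many cuts in Lemma B.1, (10) shows that $\int_{\{\sigma_u<0\}}|z-x|^{-d-\alpha}dz$ is finite for $\mu$-a.e. $x\in\mathcal X_1$. The integral diverges if the set contains a cone with vertex $x$. Thus $F_u(x)\subset F_v(x)$ for $\mu$-a.e. $x$. ∎

### B.4 Proof of Corollary 3.3

By Theorem 3.2, $u_0$ is differentiable at every point of $\mathcal X$. Let $C_i=\{z:y_i\in F_{u_0}(z)\}$. This convex polyhedron contains the nonempty set $\mathcal X\cap C_i$ in its interior, so it is the closure of its interior. Put $r_{ij}=\operatorname{dist}(\mathcal X\cap C_i,C_j)$. The margin of $u_0$ is $r=\min_{i\ne j}r_{ij}$.

Balance for the cut $\mathcal Y_1=\{y_i\}$ says that $\min_{j\ne i}r_{ij}=\min_{j\ne i}r_{ji}$. Draw an arc $i\to j$ whenever $r_{ij}=r$. Every vertex with an incoming arc has an outgoing arc, so there is a directed cycle.

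Let $v\in\mathcal O$ and $f=v^*-u_0^*$. Some arc $i\to j$ of the cycle has $f(y_j)\le f(y_i)$. Choose $x\in\mathcal X\cap C_i$ and $z\in C_j$ with $|x-z|=r$. In the maximum defining $v$, the point $y_i$ is optimal at $x$, and $y_j$ is at least as good as $y_i$ at $z$. So $v$ fails to be differentiable somewhere on $[x,z]$, and its margin is at most $r$. ∎

## C. Proof of Theorem 4.1

Regard $\mathbb R^3\subset\mathbb R^m\subset\mathbb R^d$ as coordinate subspaces. Put $\mathbf n=e_{m+1}$ and $Z_\perp=\langle Z,\mathbf n\rangle$. Adding a constant vector to $Z$ translates the annealed potentials by $O(\varepsilon)$ and does not change their limits. We may therefore assume

$$\mathbb P(Z_\perp>0)=\mathbb P(Z_\perp<0)=\tfrac12.$$

### C.1 Chains along a Whitney arc

Let $Q\subset\mathbb R^3$ be the cube of side $1/10$ centered at $e_1/2$. For a large even integer $b$, there is a self-avoiding path in $b^{-1}\mathbb Z^3$ from $0$ to $e_1$ that lies in $[0,e_1]\cup Q$ and has exactly $b^2$ edges.

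To build it, first take a path that zigzags through $Q\cap\{z_3=0\}$ and has between $b^2/1000$ and $b^2/2$ edges. This number is even. Replace alternate edges of the zigzag by U-shaped detours in direction $e_3$. There are of order $b^2$ possible detours, and each can add any even number of edges up to $b/20$. So the total can be made equal to $b^2$.

Let $W_0=[0,e_1]$. Obtain $W_{n+1}$ by replacing each edge of $W_n$ with a scaled lattice copy of this path. The cubes attached to different edges are disjoint and meet no other edge. Hence $W_n$ is a self-avoiding path in $h_n\mathbb Z^3$ with $h_n^{-2}$ edges, where $h_n=b^{-n}$. Parametrize it by $[0,1]$ at constant speed. By induction:

- **(W1)** The descendants of an edge of $W_n$ stay within $h_n/10$ of it and occupy the same time interval, of length $h_n^2$.
- **(W2)** The last edge of $W_n$ is $[(1-h_n)e_1,e_1]$. All other edges lie in $\{z_1\le1-h_n\}$.

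For $n\ge1$, divide each edge of $W_n$ into ten equal steps and translate by $-\frac{h_n}2(1,1,1)$. The resulting vertices $x_0,\dots,x_N$ form *chain $n$*. Its step length and number of steps are

$$s=s_n=h_n/10,\qquad N=N_n=10h_n^{-2},\qquad\text{so that } Ns^2=\tfrac1{10}.$$

Give $x_k$ the time $t(x_k)=k/N$. Let $B\subset\mathbb R^m$ be the closed unit ball centered at $2e_1$, and put $t=1$ on $B$. Let $\Sigma$ be the union of $B$ and all the chains.

**Lemma C.1 (Separation).** *A vertex of chain $n$ is at distance at least $\sqrt2\,s_n$ from every point of $\Sigma$ other than itself and its neighbors in the chain. Moreover,*

$$|t(x)-t(x')|\le200\,b^2|x-x'|^2\qquad(x,x'\in\Sigma).$$

*Proof.* The vertices of one chain lie in a translate of $s_n\mathbb Z^3$. Two of them at distance $s_n$ come from a common edge of $W_n$, so they are neighbors.

A vertex of chain $n$ has two of its three coordinates in $h_n(\mathbb Z+\frac12)$, whereas a point of $W_n$ has two in $h_n\mathbb Z$. So chain $n$ is at distance at least $h_n/2$ from $W_n$. By (W1), all later chains lie within $h_n/5$ of $W_n$, and hence at distance at least $3s_n$ from chain $n$. By (W2), chain $n$ is at distance at least $h_n/2$ from $B$. This proves the first claim.

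For the second, let $x$ belong to chain $n$, and let $x'$ belong to $B$ or to a chain $n'\ge n$. Assume their times differ, and let $k\ge1$ be minimal with $|t(x)-t(x')|>2h_k^2$. Then $|t(x)-t(x')|\le2b^2h_k^2$, so it suffices to show that $|x-x'|\ge h_k/10$.

If $k\ge n$, this follows from $|x-x'|\ge s_n$. If $k<n$ and $x'\notin B$, the two points lie within $h_k/5$ of disjoint edges of $W_k$, which are at distance at least $h_k$. If $k<n$ and $x'\in B$, then $x$ lies within $h_k/5$ of an edge other than the last, and (W2) applies. ∎

### C.2 Targets and clean potentials

Set $\delta=1/(2000b^2)$, and assign to chain $n$ the number $\tau=\tau_n=(-1)^n\delta$. The steps adjacent to a vertex are equal or orthogonal. So there are vectors $\eta_k\in\mathbb R^3$ with

$$|\eta_k|\le15\delta s,\qquad\langle\eta_k,x_{k+1}-x_k\rangle=\langle\eta_k,x_k-x_{k-1}\rangle=\tau/N,$$

where only the existing step is used at an endpoint. Define targets by

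$$y(x_k)=y_k=x_k+\eta_k+(k\bmod2)\,\mathbf n,\qquad y(x)=x\quad(x\in B).$$

All targets have norm at most $3$. For $\theta\in[-\delta,0)$ and $x\in\Sigma$, put

$$\ell_x(z)=\tfrac12|x|^2+\theta\,t(x)+\langle y(x),z-x\rangle,$$

$$U_\theta(z)=\max\Big\{\sup_{x\in\Sigma}\ell_x(z),\ \tfrac\theta2-\langle z,\mathbf n\rangle\Big\}.$$

With $\eta=0$ on $B$, Lemma C.1 gives

$$\ell_x(x)-\ell_{x'}(x)=\tfrac12|x-x'|^2+\theta\big(t(x)-t(x')\big)-\langle\eta(x'),x-x'\rangle\ \ge\ \tfrac13|x-x'|^2. \tag{11}$$

For $x=x_k$ and $x'=x_{k\pm1}$, the left side equals $(\frac1{20}\pm(\tau-\theta))/N$. For every other $x'\ne x_k$ it is at least $\frac23s^2>\frac1{20N}$. Thus

$$\ell_{x_k}(x_k)-\ell_{x'}(x_k)\ge\beta/N\quad(x'\ne x_k),\qquad\beta:=\tfrac1{20}-|\theta-\tau|>0. \tag{12}$$

The functions $\ell_{x_0}$ tend to zero as $n\to\infty$, so $\sup_x\ell_x\ge0$. On $\mathbb R^m$, the second entry of the maximum therefore lies at least $|\theta|/2$ below the first.

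It follows that $U_\theta$ is differentiable on the following sets, with a gradient independent of $\theta$.

- On the ball of radius $s^3$ in $\mathbb R^m$ around $x_k$, the gradient is $y_k$. This uses (11) and $6s^3<s^2/3$.
- At a relative interior point $x$ of $B$, the gradient is $x$, again by (11).
- On the cap $P=\{x-\frac12|x|^2\mathbf n:x\in B\}$, the gradient is $-\mathbf n$. There the first entry is at most $\frac12|x|^2+\theta$, while the second equals $\frac12|x|^2+\frac\theta2$.

Let $w_j$ be proportional to $2^{-j^2}$, with $\sum_{j\ge1}w_j=\lambda/2$. We will choose indices $n_1<n_2<\cdots$ with $n_j\equiv j\pmod2$. Define $\mu$ by spreading mass $1-\lambda$ uniformly on $P$, mass $\lambda/2$ uniformly on $B$, and mass $w_j$ uniformly on the small balls of chain $n_j$. Put

$$T_{\rm opt}=\nabla U_\theta,\qquad\nu=(T_{\rm opt})_\#\mu.$$

The source lies on a flat ball and the cap $P$. These are disjoint compact smooth graphs, so both lie in a compact smooth hypersurface $\mathcal M$ of $\mathbb R^{m+1}$, and $\mu\ll\mathcal H^m\llcorner\mathcal M$.

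The function $V=\frac12|y|^2-U_\theta^*$ is continuous on $\mathcal Y$, as in (6), and is optimal by complementary slackness. Its recovery sets on $\mathcal X$ are contained in $\partial U_\theta$. Hence the pair is recoverable.

### C.3 The energy of one chain

Fix $A>0$ and put $\varepsilon=A/N$. Let $\xi$ be uniform on the ball of radius $s^3$ in $\mathbb R^m$, independent of $Z$. Put $\zeta=\xi+\varepsilon Z$, so that $\mathbb E|\zeta|=O(1/N)$. For convex $u$, define

$$H_n(u)=\sum_{k=0}^N\mathbb E\,D_u(x_k+\zeta,y_k),\qquad\Theta(u)=u(e_1)-u(0)-\tfrac12 .$$

Write $\kappa_A=\frac A2\mathbb E|Z_\perp|-\frac1{40}$.

**Lemma C.2 (A chain prefers $\Theta=\tau$).** *Fix $A$ and $\theta\in[-\delta,0)$. As $n\to\infty$,*

$$H_n(u)\ge\kappa_A+\tfrac12|\Theta(u)-\tau_n|-o(1) \tag{13}$$

*uniformly over convex $3$-Lipschitz $u$, and*

$$H_n(U_\theta)\le\kappa_A+\tfrac12|\theta-\tau_n|+\mathbb P(A|Z_\perp|<1)+o(1). \tag{14}$$

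*Proof.* **Lower bound.** We may assume that all $\phi_k=u^*(y_k)$ are finite. For $k<N$, the Fenchel inequality gives

$$D_u(z,y_k)\ge\langle z,y_{k+1}-y_k\rangle+\phi_k-\phi_{k+1}.$$

Use this on the event $\{(-1)^kZ_\perp>0\}$, which has probability $\frac12$, and use $D_u\ge0$ on its complement. Since $y_{k+1}-y_k=(-1)^k\mathbf n+O(s)$, the $k$th term of $H_n(u)$ is at least

$$\tfrac12\big[\langle x_k,y_{k+1}-y_k\rangle+\phi_k-\phi_{k+1}\big]+\varepsilon\,\mathbb E\big((-1)^kZ_\perp\big)_+-O(s/N).$$

The last term of $H_n(u)$ is nonnegative, so it is at least half of itself. By the Lipschitz bound it is therefore at least

$$\tfrac12\big[u(x_N)+\phi_N-\langle x_N,y_N\rangle\big]-O(1/N).$$

Add these estimates, use $\phi_0\ge\langle x_0,y_0\rangle-u(x_0)$, and sum by parts. As $N$ is even,

$$H_n(u)\ge\tfrac A2\mathbb E|Z_\perp|+\tfrac12\Big[u(x_N)-u(x_0)-\sum_{k<N}\langle x_{k+1}-x_k,y_{k+1}\rangle\Big]-o(1).$$

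The sum equals $\frac12(|x_N|^2-|x_0|^2)+\frac1{20}+\tau$. Since $x_0\to0$ and $x_N\to e_1$, we obtain

$$H_n(u)\ge\kappa_A+\tfrac12(\Theta(u)-\tau)-o(1).$$

Traversing the chain backward gives the same bound with $\tau-\Theta(u)$. This proves (13).

**Upper bound.** We have $D_{U_\theta}(z,y_k)=U_\theta(z)-\ell_{x_k}(z)$. Fix $\rho>0$.

If $|x'-x_k|\le\rho$, then the $\mathbb R^m$-component of $y(x')-y_k$ has norm at most $2\rho$. Its normal component is $0$ or $(-1)^k\mathbf n$. Every other affine function in the definition of $U_\theta$ lies at least $c=\min\{\rho^2/3,|\theta|/2\}$ below $\ell_{x_k}$ at $x_k$. By (12),

$$D_{U_\theta}(x_k+\zeta,y_k)\le\big((-1)^k\varepsilon Z_\perp-\beta/N\big)_++2\rho|\zeta|+(6|\zeta|-c)_+ .$$

Because $\mathbb E|Z|<\infty$, we have $N\,\mathbb E(6|\zeta|-c)_+\to0$. Sum over $k$, let $n\to\infty$, and then let $\rho\to0$. This gives

$$H_n(U_\theta)\le\tfrac12\mathbb E(A|Z_\perp|-\beta)_++o(1).$$

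Finally, $(a-\beta)_+\le a-\beta+\mathbf 1_{\{a<1\}}$ for $a\ge0$, which yields (14). ∎

### C.4 Choice of scales and conclusion

For convex Lipschitz $u$, set

$$\mathcal E_\varepsilon(u)=\int\mathbb E\,D_u\big(x+\varepsilon Z,T_{\rm opt}(x)\big)\,d\mu(x).$$

This differs from $\int u\,d\mu_\varepsilon+\int u^*\,d\nu$ by a finite constant independent of $u$. By the Fenchel inequality along $(\mathrm{Id},\nabla u_\varepsilon)_\#\mu_\varepsilon$, every annealed potential minimizes $\mathcal E_\varepsilon$.

At stage $j$, take $A=j$ and $\varepsilon_j=j/N_{n_j}$. Put $\theta_j=-\delta$ for odd $j$, and $\theta_j=-\delta/j$ for even $j$. The contribution of chain $n_j$ to $\mathcal E_{\varepsilon_j}(u)$ is $w_jH_{n_j}(u)/(N_{n_j}+1)$.

Suppose $n_1,\dots,n_{j-1}$ are fixed. The function $U_{\theta_j}$ does not depend on these choices or on later ones. The integrand of $\mathcal E_\varepsilon(U_{\theta_j})$ is at most $6\varepsilon|Z|$, and it is $o(\varepsilon)$ at each point of differentiability. By dominated convergence, $P$, $B$ and the earlier chains together contribute $o(\varepsilon)$.

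We can therefore choose $n_j$, of the required parity, so large that:

- this contribution at $\varepsilon_j$ is at most $w_j/\big(j(N_{n_j}+1)\big)$;
- both $o(1)$ terms in Lemma C.2 are at most $1/j$;
- $\varepsilon_j\le\varepsilon_{j-1}/2$ if $j>1$.

Whatever the later chains are, they contribute at most $6\varepsilon_j\mathbb E|Z|\sum_{i>j}w_i$. Note that $j\sum_{i>j}w_i/w_j\to0$.

All contributions to $\mathcal E_{\varepsilon_j}(u_{\varepsilon_j})$ are nonnegative. Comparing with $U_{\theta_j}$ gives $H_{n_j}(u_{\varepsilon_j})\le H_{n_j}(U_{\theta_j})+o(1)$ as $j\to\infty$. By Lemma C.2,

$$|\Theta(u_{\varepsilon_j})-(-1)^j\delta|\le|\theta_j-(-1)^j\delta|+o(1).$$

Thus every limit along odd $j$ has $\Theta=-\delta$, and every limit along even $j$ has $\Theta\ge0$. This proves part 1.

Let $u$ be a limit along even $j$. It is optimal, so $x\in\partial u(x)$ on $B$ and $-\mathbf n\in\partial u(z)$ on $P$. The first inclusion makes $u-\frac12|x|^2$ constant on $B$. Since $e_1\in B$ and $u(0)=0$, this constant is $\Theta(u)$. For $z=x-\frac12|x|^2\mathbf n\in P$, the two subgradient inequalities give

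$$\Theta(u)+\tfrac12|x|^2=u(x)\le u(z)\le u(0)+\tfrac12|x|^2=\tfrac12|x|^2 .$$

As $\Theta(u)\ge0$, equality holds throughout. The supporting plane of slope $x$ at $x$ therefore also touches $u$ at $z$, so $x\in F_u(z)$.

Define $T(z)=x$ on $P$, and $T=T_{\rm opt}$ elsewhere. This is a recovered map for $u$. It differs from $T_{\rm opt}=-\mathbf n$ by at least $1$ on $P$, and $\mu(P)=1-\lambda$. This proves part 2. ∎

## D. Proof of Theorem 5.1

The restriction $\alpha\le1$ enters through the following estimate.

**Lemma D.1 (Short jumps).** *Let $u:\mathbb R^d\to\mathbb R$ be convex and $R$-Lipschitz, and let $\alpha\le1$. Put*

$$w_u(x,\rho)=\int_{S^{d-1}}\frac{u(x+\rho\omega)-u(x)}\rho\,d\omega .$$

*Then*

$$\int_{|z|\le\rho}D_u\big(x,\nabla u(x+z)\big)\frac{dz}{|z|^{d+\alpha}}\le\rho^{1-\alpha}\,w_u(x,\rho).$$

*Moreover $0\le w_u\le R\,|S^{d-1}|$, and $w_u(x,\rho)\to0$ as $\rho\to0$ if $u$ is differentiable at $x$.*

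*Proof.* Let $g(r)=u(x+r\omega)-u(x)$. For almost every $(r,\omega)$,

$$D_u\big(x,\nabla u(x+r\omega)\big)=rg'(r)-g(r)=r^2\big(g(r)/r\big)'.$$

The radial integral is thus at most $\rho^{1-\alpha}\big(g(\rho)/\rho-g'(0+)\big)$. By convexity, the values of $g'(0+)$ for $\omega$ and $-\omega$ have a nonnegative sum. Integrating over the sphere proves the estimate. The bounds on $w_u$ are immediate, and its limit at a point of differentiability is the integral of an odd function. ∎

**Step 1: A duality inequality.** For $x\in\mathcal X$ and $y\in\mathcal Y$, define

$$\phi_\varepsilon(y)=\max_{x'\in\mathcal X}\{\langle x',y\rangle-u_\varepsilon(x')\},\qquad\widetilde D_\varepsilon(x,y)=u_\varepsilon(x)+\phi_\varepsilon(y)-\langle x,y\rangle.$$

With $R=\max_{\mathcal Y}|y|$, we have

$$0\le\widetilde D_\varepsilon\le\min\{D_{u_\varepsilon},\,2R\operatorname{diam}\mathcal X\}.$$

The pair $(u_\varepsilon,\phi_\varepsilon)$ is feasible for the unsmoothed dual problem. Hence every $v\in\mathcal O$ satisfies

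$$\int v\,d\mu+\int v^*\,d\nu\le\int u_\varepsilon\,d\mu+\int\phi_\varepsilon\,d\nu .$$

The variable $Y_\varepsilon=\nabla u_\varepsilon(X+\varepsilon Z)$ has law $\nu$. Subtract $\mathbb E\langle X,Y_\varepsilon\rangle$ from both sides. With $k_\varepsilon$ as in (9), we obtain

$$\iint D_v\big(x,\nabla u_\varepsilon(x+z)\big)k_\varepsilon(z)\,dz\,d\mu\le\iint\widetilde D_\varepsilon\big(x,\nabla u_\varepsilon(x+z)\big)k_\varepsilon(z)\,dz\,d\mu. \tag{15}$$

The right side is bounded independently of $\varepsilon$. Indeed, Lemma D.1 controls the region $|z|\le1$, and the uniform bound on $\widetilde D_\varepsilon$ controls the rest. Since $k_\varepsilon\ge(2r^2)^{-(d+\alpha)/2}$ on $B_r$ when $r\ge\varepsilon$, this proves part 3.

**Step 2: Passage to the limit.** Let $u_\varepsilon\to u$ along a sequence. By (6), $\widetilde D_\varepsilon\to D_u$ uniformly on $\mathcal X\times\mathcal Y$.

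Apply Fatou's lemma to the left side of (15). On the right, use dominated convergence for $|z|>\rho$ and Lemma D.1 for $|z|\le\rho$. For every $\rho>0$ we get

$$I(v,u)\le I(u,u)+\rho^{1-\alpha}\int w_u(x,\rho)\,d\mu(x). \tag{16}$$

Lemma D.1 and the boundedness of $D_u$ on $\mathcal X\times\mathcal Y$ show that $I(u,u)<\infty$ for every $u\in\mathcal O$. In particular, $I(v,u)<\infty$.

**Step 3: Minimality.** For $\mu$-a.e. $x$ and almost every direction $\omega$, it follows that

$$\int_0^1D_v\big(x,\nabla u(x+r\omega)\big)\,r^{-1-\alpha}\,dr<\infty.$$

The weight is not integrable at zero, so the first factor tends to zero along some sequence $r_i\downarrow0$. Along a subsequence, $\nabla u(x+r_i\omega)$ converges to a point $y\in\partial v(x)$. By convexity along the ray, $\langle y,\omega\rangle$ equals the directional derivative $u'(x;\omega)$. Hence $u'(x;\omega)\le v'(x;\omega)$.

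By continuity this holds for all $\omega$. These directional derivatives are the support functions of the subdifferentials, so $\partial u(x)\subset\partial v(x)$. This proves part 1.

**Step 4: Uniqueness.** If $\alpha<1$, the last term of (16) vanishes as $\rho\to0$. If $\alpha=1$ and the pair is recoverable, then $u$ is clean by Step 3, and the term vanishes by dominated convergence. In both cases every limit potential satisfies (4).

Suppose $u,v\in\mathcal O$ both satisfy (4). Then all four terms below are finite, and

$$I(v,u)-I(u,u)+I(u,v)-I(v,v)\le0.$$

With $y=\nabla u(x+z)$ and $y'=\nabla v(x+z)$, the integrand is

$$(v^*-u^*)(y)-(v^*-u^*)(y')=D_v(x+z,y)+D_u(x+z,y')\ \ge0 .$$

It must vanish almost everywhere. Thus $\nabla u=\nabla v$ Lebesgue-a.e., and $u-v$ is constant. This proves part 2.

For parts 1 and 2 we used only that the noise density is proportional to a function $k_\varepsilon\le|z|^{-d-\alpha}$ converging pointwise to $|z|^{-d-\alpha}$. This also covers the truncated noise mentioned after the theorem. ∎

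## E. Related Works

**Annealing in SNOT.** Choi et al. (2025) introduced source smoothing against spurious solutions and proved convergence results for plans. Chu et al. (2026) proved subsequential convergence of potentials and recovery under differentiability of the limit. Their example of a nondifferentiable limit sends a point mass to an interval, where no transport map exists. Theorem 4.1 concerns pairs for which a clean potential is available. When the optimal potential is unique there is nothing to select; Staudt et al. (2022) give general uniqueness criteria based on connectedness.

**Dual selection.** For entropic regularization, Cominetti and San Martín (1994) identify the dual limit of finite linear programs. Nutz and Wiesel (2022) prove subsequential convergence of potentials in general, and Gwozdz (2026) shows that the entropic problem need not have a zero-temperature limit. Interior-point methods approach strictly complementary solutions of finite linear programs (Güler and Ye, 1993). Theorem 5.1 is an infinite-dimensional counterpart in which the tails of the noise supply the barrier.

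**Margins.** Tong and Koller (2000) showed that vanishing Gaussian smoothing selects the maximum-margin hyperplane in binary classification. For finite targets, our balance condition is a geometric version of the max-balancing of Schneider and Schneider (1991). Here it comes from the marginal constraint and applies to continuous supports.

**Sard's theorem and Whitney arcs.** Applying Sard-type theorems to differences of dual solutions is an idea from weak KAM theory (Fathi et al., 2009). In that theory Mather (2004) built examples from the arcs of Whitney (1935). Forcing oscillation with structures that dominate at alternating scales is familiar from zero-temperature Gibbs states (Chazottes and Hochman, 2010). The ingredients specific to annealing are the alternating normal targets, which bring the obstruction down to the first moment of the noise, and the matching estimate of Lemma D.1.
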